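\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{The Reach of Geometric Optimality Conditions for the Lagrange Process in Convex Vector Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
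\maketitle

\begin{abstract}
The Lagrange process of a convex vector program is known to preserve minimality when its graph has a bounded base. We determine how far this criterion can be taken, for Slater programs with values in a Banach space $Y$ ordered by a closed pointed cone with non-empty interior. A pointed graph suffices, and this condition is optimal. If a closed program has more than one minimal point, the bounded base criterion applies only on a first category subset of its minimal points. In contrast, there is a compact program with more than one minimal point and a pointed Lagrange process at each of them if and only if $Y$ contains a uniformly separated chain ordered like the rationals. For closed programs and separable $Y$, the corresponding condition is that the boundary of the dual cone contains a convex set separating the points of $Y$. The main tool in the compact case is a theorem that joins any two minimal points of a compact convex set by a path of minimal points made of countably many arcs, each cone-convex up to an isomorphism.
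\end{abstract}

\noindent\textbf{AMS classification:} 90C29, 90C25, 90C48, 46B40

\section{Introduction and Main Results}

A Lagrange multiplier replaces a constrained program by an unconstrained one in which a given optimal point remains optimal. In vector programming this requirement is delicate, since separation arguments usually give weak minimality only. Several authors have enlarged the class of dual objects by allowing set-valued maps; see, for example, \cite{TS,HL}. In \cite{GM1}, Garc\'ia-Casta\~no and Melguizo Padial attached to each feasible value $y_0$ of the convex program
\[
\Min f(x)\ \text{ such that }\ x\in\Omega,\ g(x)\le 0, \tag{$P(0)$}
\]
a canonical closed convex process $L_{y_0}$, the \emph{Lagrange process}. They proved that a minimal point $y_0$ of $(P(0))$ is a weak minimal point of
\[
\Min f(x)+L_{y_0}(g(x))\ \text{ such that }\ x\in\Omega, \tag{$D_{L_{y_0}}$}
\]
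and that it is a minimal point when $\Graph(L_{y_0})$ has a bounded base \cite[Theorem 5.1]{GM1}. Later, in \cite{GM2}, they obtained multipliers at all minimal points by using other, suitably narrow, pointed processes, and in \cite{GM3} they treated nonconvex programs. The Lagrange process keeps a special role, because it is the one that gives the sensitivity of the program \cite[Theorem 5.5]{GM2}.

In this work we ask how much the bounded base hypothesis can be weakened, and whether the original or the weakened hypothesis can hold at \emph{every} minimal point. The second question amounts to asking whether a Pareto frontier can consist of corners only. In finite dimensions the answer is classical: a convex set has countably many vertices, and the minimal points of a compact convex set form a connected set. In infinite dimensions the known results do not decide it. Generic smoothness of convex bodies is of no help, since the frontier may be nowhere dense in the boundary. The structure theorems of Peleg \cite{Pe} and Luc \cite{Luc} are finite-dimensional and topological. The closest result we know is that of Makarov and Rachkovski \cite{MR}, extended by Ginchev \cite{Gi}, according to which the minimal points of a compact convex set form an arcwise connected set. It does not provide tangents.

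The following theorem collects our answers. We call a program \emph{everywhere pointed} if it has at least two minimal points and $\Graph(L_{y_0})$ is pointed at every minimal point $y_0$. We call it \emph{closed} (resp.\ \emph{compact}) if its upper image is the sum of the order cone and a closed (resp.\ compact) convex set. A \emph{separated chain} in $Y$ is a family $(d_q)_{q\in\Q}$ such that $d_p\le d_q$ and $\|d_q-d_p\|\ge1$ whenever $p<q$.

\begin{theorem}\label{Main}
Let $Y\neq\{0\}$ be a Banach space ordered by a closed pointed cone $Y_+$ with non-empty interior. For convex programs with values in $Y$ that satisfy the Slater condition, we have the following.
\begin{itemize}
\item[(i)] If $y_0$ is a feasible value and $\Graph(L_{y_0})$ is pointed, then $y_0$ is a minimal point of both $(P(0))$ and $(D_{L_{y_0}})$.
\item[(ii)] In a closed program with at least two minimal points, the points $y_0$ at which $\Graph(L_{y_0})$ has a bounded base form a first category subset, with dense complement, of the set of minimal points.
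\item[(iii)] An everywhere pointed compact program exists if and only if $Y$ contains a separated chain. If there is no such chain, any two minimal points of a compact program are joined by a continuous path of minimal points which is differentiable outside a countable set.
\item[(iv)] Provided $Y$ is separable, an everywhere pointed closed program exists if and only if the norm boundary of the dual cone of $Y_+$ contains a convex set that separates the points of $Y$.
\end{itemize}
\end{theorem}

The programs constructed in (iii) and (iv) have one scalar linear constraint, and those in (iii) have two real variables. In a separable reflexive space both conditions become familiar: (iii) yields an example exactly when $Y_+$ is not normal, and (iv) exactly when $Y_+$ has no bounded base.

The four statements are proved separately. Statement (i), which is elementary, is part of Theorem \ref{TPointed}, where we also show that pointedness cannot be weakened. Statements (ii), (iii) and (iv) are Theorems \ref{TCategory}, \ref{TCompact} and \ref{TClosed}, respectively. The main work lies in finding tangent lines to an arbitrary frontier. For compact programs we do this with a fixed point argument that produces convex arcs inside the frontier (Theorem \ref{TPath}), which strengthens the theorem of \cite{MR} in our setting. For closed programs we use a Bishop--Phelps type result with two-sided tangents (Proposition \ref{PLine}).

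Section \ref{SPrel} fixes the notation and states the published results that we use. Section \ref{SPointed} deals with the optimal geometric condition. In Section \ref{SPath} we construct the paths of minimal points. Sections \ref{SCompact} and \ref{SClosed} treat compact and closed programs, respectively.

\section{Preliminaries and Notations}\label{SPrel}

All spaces are real and all cones are convex. For a cone $T$ in a normed space, $T^*$ is the cone of continuous linear functionals that are nonnegative on $T$. A functional $\phi$ belongs to $\Int T^*$ if and only if $\phi\ge c\|\cdot\|$ on $T$ for some $c>0$. A cone $T\ne\{0\}$ has a bounded base if and only if such a functional exists; see \cite[Theorem 1.1]{GMM}.

Throughout, $Y$ and $Y_+$ are as in Theorem \ref{Main}, $B_Y$ is the closed unit ball, and $e\in\Int Y_+$ is fixed. We put
\[
K:=\{\phi\in Y_+^*:\phi(e)=1\},\qquad \rho(y):=\max_{\phi\in K}\phi(y),\qquad |y|:=\max_{\phi\in K}|\phi(y)|.
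\]
The set $K$ is convex and weak$^*$ compact, and $y\le te$ if and only if $\rho(y)\le t$. Thus $|\cdot|$ is a continuous norm with unit ball $\{y:-e\le y\le e\}$, and $0\le u\le v$ implies $|u|\le|v|$. The cone $Y_+$ is \emph{normal} if and only if $|\cdot|$ is equivalent to $\|\cdot\|$. Topological notions refer to $\|\cdot\|$ unless we say otherwise. A map $f$ is $Y_+$-convex if and only if $\phi\circ f$ is convex for every $\phi\in K$.

A \emph{program} is given by a convex subset $\Omega$ of a normed space, a normed space $Z$ ordered by a cone $Z_+$, a $Y_+$-convex map $f:\Omega\to Y$, and a $Z_+$-convex map $g:\Omega\to Z$ such that $-g(x_1)\in\Int Z_+$ for some $x_1\in\Omega$. As in \cite{GM1}, we write
\[
W(z):=\{f(x):x\in\Omega,\ g(x)\le z\},\qquad W_{Y_+}(z):=W(z)+Y_+ .
\]
The graph of $W_{Y_+}$ is convex. The \emph{upper image} is $C:=W_{Y_+}(0)$. For $A\subset Y$ let $\Min(A):=\{a\in A:A\cap(a-Y_+)=\{a\}\}$. The set of minimal points of the program is $\M:=\Min(W(0))=\Min(C)$. For $y_0\in W(0)$ we set
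\[
T(y_0):=\overline{\cone}(C-y_0),\qquad G(y_0):=\overline{\cone}\big(\Graph(W_{Y_+})-(0,y_0)\big).
\]
The Lagrange process is defined in \cite[Definition 3.7]{GM1} by intersecting half-spaces. By the bipolar theorem (see \cite[Theorem 5.5]{GM2} and its proof), it is given by
\begin{equation}\label{eL}
y\in L_{y_0}(z)\iff(-z,y)\in G(y_0).
\end{equation}
We have $Z_+\times Y_+\subset G(y_0)$ and $Y_+\subset T(y_0)\subset L_{y_0}(0)$. Hence, if $\Graph(L_{y_0})$ is pointed or has a bounded base, the same is true of $T(y_0)$. Moreover, if $T(y_0)$ is pointed, then $y_0\in\M$.

The program is closed (resp.\ compact) when $C=A+Y_+$ for a closed (resp.\ compact) convex set $A$, and then $\M=\Min(A)$. If $W(0)$ is compact, the program is compact with $A=\overline{\conv}\,W(0)$, because $C$ is then closed and convex.

We shall use three known theorems.

\begin{theorem}[Kakutani--Fan--Glicksberg \cite{Gl}]\label{TKFG}
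A set-valued map from a non-empty compact convex subset of a normed space into itself, with closed graph and non-empty convex values, has a fixed point.
\end{theorem}

\begin{theorem}[Br{\o}ndsted--Rockafellar \cite{BR}]\label{TBR}
Let $D\subset Y$ be closed and convex, $m\in D$, $\phi\in Y^*$ and $\alpha,\beta>0$, with $\phi(m)\le\inf_D\phi+\alpha\beta$. Then there are $a\in D$ and $\psi\in Y^*$ such that $\|a-m\|\le\alpha$, $\|\psi-\phi\|\le\beta$ and $\psi(a)=\inf_D\psi$.
\end{theorem}

\begin{theorem}[Rosenthal \cite{Ro}]\label{TRos}
If $S:C[0,1]\to Y$ is a bounded linear operator and $S^*(Y^*)$ is not separable, then $Y$ contains an isomorphic copy of $C[0,1]$.
\end{theorem}

\section{The Optimal Geometric Condition}\label{SPointed}

Our first aim is to find the weakest hypothesis on the shape of $\Graph(L_{y_0})$ under which minimality is preserved. Afterwards we describe a simple way of building programs with a prescribed upper image.

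\begin{theorem}\label{TPointed}
\begin{itemize}
\item[(i)] If $y_0\in W(0)$ and $\Graph(L_{y_0})$ is pointed, then $y_0$ is a minimal point of $(P(0))$ and of $(D_{L_{y_0}})$.
\item[(ii)] Let $E$ be a Banach space with $\dim E\ge3$, and let $G\ne E$ be a closed cone in $E$ that has non-empty interior and is not pointed. Then, for a suitable choice of $Y$ and $Y_+$, there is a program with a minimal point $y_0$ which is not minimal for $(D_{L_{y_0}})$, and such that an isomorphism of $Z\times Y$ onto $E$ carries $\Graph(L_{y_0})$ onto $G$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $H:=\bigcup_{x\in\Omega}\big(f(x)+L_{y_0}(g(x))\big)$. If $g(x)\le0$, then $0\in L_{y_0}(g(x))$ by \eqref{eL}. So $W(0)\subset H$, and it is enough to prove $y_0\in\Min(H)$. Let $y\in f(x)+L_{y_0}(g(x))$ satisfy $y\le y_0$. Then
\[
(0,y-y_0)=(g(x),f(x)-y_0)+(-g(x),y-f(x))\in G(y_0).
\]
Also $(0,y_0-y)\in G(y_0)$. As $G(y_0)$ is pointed, $y=y_0$.

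(ii) Take $e\in\Int G$ and $0\ne u\in G\cap(-G)$. These vectors are linearly independent, since $G\ne E$. Let $Y$ be a closed subspace of codimension one containing them. Choose $\theta\in Y^*$ with $\theta(e)>\|e\|$ and $\theta(u)>\|u\|$, and put
\[
Y_+:=\{y\in Y\cap G:\theta(y)\ge\|y\|\}.
\]
This cone is closed and pointed, contains $u$, and has $e$ as an interior point in $Y$. Pick $e'\in G\setminus Y$ and identify $\R\times Y$ with $E$ through $(z,y)\mapsto ze'+y$. Then $\R_+\times Y_+\subset G$.

Let $Z=\R$, $Z_+=\R_+$, $\Omega=\Int G\cup\{0\}$, $f(z,y)=y$ and $g(z,y)=z$. For small $\delta>0$, $(-\delta,e)$ is a Slater point. The graph of $W_{Y_+}$ lies between $\Int G$ and $G$, so $G(0)=G$. No $(z,y)\in\Int G$ has $z\le0$ and $y\le0$, for otherwise $0\in\Int G+G=\Int G$. Hence $y_0=0$ is minimal for $(P(0))$. It is not minimal for $(D_{L_0})$, because $-u\in f(0)+L_0(g(0))$.
\end{proof}

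\begin{remark}
In particular, any base, bounded or not, is sufficient; this case can also be deduced from \cite[Corollary 5.2]{GM1}. The remark following \cite[Theorem 5.1]{GM1} suggests otherwise, but the graph in the example used there, \cite[Example 4.4]{GM1}, is a half-space and has no base at all. The proof of (ii) is modelled on that example.
\end{remark}

\begin{lemma}\label{LModel}
Let $f_0:\Omega_0\to Y$ be $Y_+$-convex on a non-empty convex set $\Omega_0$, and let $\ell(s):=\max\{s,2s\}$. Consider the program with $Z=\R$, $Z_+=\R_+$ and
\[
\Omega=\Omega_0\times[-1,1],\qquad f(x,s)=f_0(x)+\ell(s)e,\qquad g(x,s)=-s .
\]
Then $C=f_0(\Omega_0)+Y_+$. For $y_0\in\M$, the cone $\Graph(L_{y_0})$ is pointed (resp.\ has a bounded base) if and only if $T(y_0)$ is pointed (resp.\ has a bounded base).
\end{lemma}

\begin{proof}
For $-1\le z\le1$ we have $W_{Y_+}(-z)=f_0(\Omega_0)+Y_++\ell(z)e$. The cone generated by a convex set at one of its points depends only on a neighbourhood of that point. Moreover, $(z,y)\mapsto(z,y+\ell(z)e)$ is a positively homogeneous homeomorphism. Hence \eqref{eL} gives
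\[
L_{y_0}(z)=\ell(z)e+T(y_0),\qquad z\in\R .
\]
Suppose that $T(y_0)$ is pointed and $\pm(z,y)\in\Graph(L_{y_0})$. Adding the two relations gives $-|z|e\in T(y_0)$. So $z=0$, and then $y=0$.

Suppose now that $\phi\ge\|\cdot\|$ on $T(y_0)$. For $y=\ell(z)e+v$ with $v\in T(y_0)$, we get $\phi(y)-\frac32z\phi(e)\ge\|v\|+\frac12|z|\,\|e\|$. The right-hand side dominates a fixed positive multiple of $|z|+\|y\|$, so the graph has a bounded base. The converse implications were noted in Section \ref{SPrel}.
\end{proof}

\section{Convex Paths of Minimal Points}\label{SPath}

In this section $A\subset Y$ is a non-empty compact convex set. The segment between two minimal points of $A$ is a convex curve, but it usually leaves $\Min(A)$. Pushing its points down to $\Min(A)$ one at a time gives no control of convexity. We shall instead choose all the points simultaneously, in such a way that each lies below the midpoint of its two neighbours.

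\begin{theorem}\label{TPath}
For all $y_0,y_1\in\Min(A)$ there is a continuous path $\gamma:[0,1]\to\Min(A)$ from $y_0$ to $y_1$ with the following property. There are an increasing sequence $(t_k)_{k\in\mathbb Z}$ in $(0,1)$, with limits $0$ and $1$, and isomorphisms of $Y$, each a rank one perturbation of the identity, such that the composition of the $k$-th isomorphism with $\gamma$ is $Y_+$-convex on $[t_k,t_{k+1}]$.
\end{theorem}

Since $\Min(A)$ need not be closed, we work in closed subsets of it. They come from dilating the cone, as in Henig \cite{He}, and the scalarization below is of the augmented Tchebycheff type \cite{SC}.

Let $E$ be the closed linear span of $A$, and let $(v_n)$ be dense in $E$. Choose $\phi_n\in K$ with $\phi_n(v_n)=\rho(v_n)$. Then $\sup_n\phi_n=\rho$ on $E$. Hence $\phi_0:=\sum_{n\ge1}2^{-n}\phi_n\in K$ is strictly positive on $(E\cap Y_+)\setminus\{0\}$. For $\varepsilon\ge0$ the operator
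\[
J_\varepsilon y:=y+\varepsilon\phi_0(y)e
\]
is an isomorphism of $Y$, with inverse $y\mapsto y-\frac{\varepsilon}{1+\varepsilon}\phi_0(y)e$.

\begin{definition}
For $\varepsilon>0$ and $y\in A$, we define
\[
P_\varepsilon:=\{a\in A:\rho(J_\varepsilon(b-a))\ge0\ \ \forall b\in A\},\qquad
\Gamma_\varepsilon(y):=\operatorname*{argmin}_{a\in A}\rho(J_\varepsilon(a-y)).
\]
\end{definition}

The set $P_\varepsilon$ is closed. By continuity, convexity and compactness, $\Gamma_\varepsilon$ has closed graph and non-empty convex values. The next lemma gives the remaining properties that we need. Its last item is a version of the Arrow--Barankin--Blackwell density theorem \cite{ABB}.

\begin{lemma}\label{LP}
\begin{itemize}
\item[(i)] If $a\in\Gamma_\varepsilon(y)$, then $a\in P_\varepsilon$ and $J_\varepsilon a\le J_\varepsilon y$.
\item[(ii)] Let $0\le\delta<\varepsilon$, $a\in P_\varepsilon$ and $b\in A$. If $J_\delta b\le J_\delta a$, then $b=a$. In particular $P_\varepsilon\subset\Min(A)$, and $P_\varepsilon\subset P_\delta$ when $\delta>0$.
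\item[(iii)] If $y\in\Min(A)$, $\varepsilon_n\to0$ and $a_n\in\Gamma_{\varepsilon_n}(y)$, then $a_n\to y$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Comparing $a$ with $y\in A$ gives $\rho(J_\varepsilon(a-y))\le0$. If $\rho(J_\varepsilon(b-a))<0$ for some $b\in A$, subadditivity gives $\rho(J_\varepsilon(b-y))<\rho(J_\varepsilon(a-y))$, which is impossible.

(ii) Put $u:=b-a\in E$. From $J_\delta u\le0$ we get $\rho(J_\delta u)\le0$ and $(1+\delta)\phi_0(u)\le0$. On the other hand,
\[
0\le\rho(J_\varepsilon u)=\rho(J_\delta u)+(\varepsilon-\delta)\phi_0(u).
\]
Hence $\phi_0(u)=0$, so that $u=J_\delta u\le0$. The strict positivity of $\phi_0$ now gives $u=0$.

(iii) By (i), every cluster point $a\in A$ of $(a_n)$ satisfies $a\le y$, and hence $a=y$.
\end{proof}

\begin{proposition}\label{PArc}
Let $0<\delta<\varepsilon$ and $a,b\in P_\varepsilon$. There is a continuous map $\gamma:[0,1]\to P_\delta$ such that $\gamma(0)=a$, $\gamma(1)=b$ and $J_\delta\circ\gamma$ is $Y_+$-convex.
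\end{proposition}

\begin{proof}
Fix $n\ge1$ and put $N=2^n$, $x_0=a$, $x_N=b$. We apply Theorem \ref{TKFG} on $A^{N-1}$ to the map
\[
(x_1,\dots,x_{N-1})\longmapsto\prod_{i=1}^{N-1}\Gamma_\delta\Big(\frac{x_{i-1}+x_{i+1}}2\Big).
\]
By Lemma \ref{LP}, a fixed point satisfies $x_0,\dots,x_N\in P_\delta$ and
\[
J_\delta x_i\le\tfrac12(J_\delta x_{i-1}+J_\delta x_{i+1}),\qquad 0<i<N .
\]
Let $\gamma_n:[0,1]\to A$ be the piecewise affine interpolation with $\gamma_n(i/N)=x_i$. Then $J_\delta\circ\gamma_n$ is $Y_+$-convex.

Let $\gamma$ be a cluster point of $(\gamma_n)$ in the compact product space $A^{[0,1]}$. Then $\gamma(0)=a$ and $\gamma(1)=b$. Since $Y_+$ and $P_\delta$ are closed, $J_\delta\circ\gamma$ is $Y_+$-convex and $\gamma(t)\in P_\delta$ for every dyadic $t$.

We check that $\gamma$ is continuous. As $A$ is compact, it suffices to show that $s_j\to t$ and $\gamma(s_j)\to c$ imply $c=\gamma(t)$. Suppose first that $0<t<1$. For each $\phi\in K$, the real convex function $\phi\circ J_\delta\circ\gamma$ is continuous at $t$, so $\phi(J_\delta c)=\phi(J_\delta\gamma(t))$. Since $K$ separates points, $c=\gamma(t)$. If $t=0$, we pass to the limit in
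\[
J_\delta\gamma(s_j)\le(1-s_j)J_\delta a+s_jJ_\delta b
\]
and obtain $J_\delta c\le J_\delta a$. Then $c=a$ by Lemma \ref{LP} (ii). The case $t=1$ is symmetric. Finally, continuity and the density of the dyadic numbers give $\gamma([0,1])\subset P_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TPath}]
Choose $a_k\in\Gamma_{1/(|k|+1)}(y_0)$ for $k\le0$, and $a_k\in\Gamma_{1/(k+1)}(y_1)$ for $k\ge1$. Both $a_k$ and $a_{k+1}$ belong to $P_{1/(|k|+2)}$. Proposition \ref{PArc}, with $\delta_k=1/(|k|+3)$, joins them inside $\Min(A)$. Fix any sequence $(t_k)$ as in the statement and reparametrize the $k$-th arc affinely on $[t_k,t_{k+1}]$. This defines a continuous $\gamma$ on $(0,1)$. We put $\gamma(0)=y_0$ and $\gamma(1)=y_1$.

Every point $c$ of the $k$-th arc satisfies $J_{\delta_k}c\le J_{\delta_k}m$ for some $m$ in the segment $[a_k,a_{k+1}]$. As $k\to\infty$, these segments shrink to $y_1$ by Lemma \ref{LP} (iii), and $J_{\delta_k}$ tends to the identity in norm. So every cluster point $c\in A$ of $\gamma(t)$ as $t\to1$ satisfies $c\le y_1$, that is, $c=y_1$. Continuity at $0$ follows in the same way.
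\end{proof}

\section{Compact Programs}\label{SCompact}

We now prove statement (iii) of Theorem \ref{Main}. The first subsection contains two auxiliary lemmas on convex curves. In the second one we pass from curves to programs.

\subsection{Auxiliary Results on Convex Curves}

The differentiability of convex operators has been studied, among others, by Borwein \cite{Bo}, Kirov \cite{Ki}, and Vesel\'y and Zaj\'i\v{c}ek \cite{VZ}. The lemmas below are in that tradition, and we prove them in the form that we need.

\begin{lemma}\label{LDiff}
Suppose that $Y$ contains no separated chain. Then $Y_+$ is normal, and every $Y_+$-convex map $\gamma:[0,1]\to Y$ is differentiable outside a countable set.
\end{lemma}

\begin{proof}
Suppose that $Y_+$ is not normal. We enumerate $\Q$ and choose vectors $d_q$ one at a time, keeping $d_q-d_p\in\Int Y_+$ and $\|d_q-d_p\|\ge1$ for $p<q$. At each step some vector $y$ meets the order requirements: we can take the midpoint of the two neighbours, or an extreme term plus or minus $e$. For small $\eta>0$, every $y+u$ with $|u|\le\eta$ meets them too. These vectors form an unbounded set, so one of them is at distance at least $1$ from all the previous ones. We obtain a separated chain, a contradiction.

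So $Y_+$ is normal. The quotient $\Delta[s,t]:=(\gamma(t)-\gamma(s))/(t-s)$ is increasing in both variables. For $0<t<1$ put
\[
j(t):=\inf_{h>0}\big|\Delta[t,t+h]-\Delta[t-h,t]\big| .
\]
All the quotients at $t$ with step smaller than $h$ lie between $\Delta[t-h,t]$ and $\Delta[t,t+h]$. By normality and completeness, $\gamma$ is therefore differentiable at $t$ whenever $j(t)=0$.

Suppose that $S:=\{t:j(t)\ge\kappa\}$ is uncountable for some $\kappa>0$. Enumerating $\Q$ again, we choose disjoint nondegenerate closed intervals $I_q\subset(0,1)$, placed in the order of their indices. We require that, at each step, every component of the complement in $(0,1)$ contains uncountably many points of $S$. This is achieved by placing the new interval strictly between two condensation points of $S$ in the appropriate component. For $p<q$ there is $t\in S$ between $I_p$ and $I_q$, and for small $h$,
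\[
\Delta I_p\le\Delta[t-h,t]\le\Delta[t,t+h]\le\Delta I_q .
\]
Hence $|\Delta I_q-\Delta I_p|\ge\kappa$. A positive multiple of $(\Delta I_q)_{q\in\Q}$ is then a separated chain, again a contradiction.
\end{proof}

We say that $v\in Y$ is a \emph{$K$-derivative} of $\gamma$ at $t$ if $(\phi\circ\gamma)'(t)$ exists and equals $\phi(v)$ for every $\phi\in K$.

\begin{lemma}\label{LRough}
If $Y$ contains a separated chain, there is a continuous $Y_+$-convex map $\gamma:[0,1]\to Y$ which is Lipschitz for $|\cdot|$ and has no $K$-derivative at any point of $(0,1)$.
\end{lemma}

\begin{proof}
\emph{Case 1: $Y_+$ is normal.} Let $(d_q)$ be a separated chain, and take $\kappa>0$ with $|d_q-d_p|\ge\kappa$ for $p<q$. Fix $t\in(0,1)$. The weak$^*$ compact sets $\{\phi\in K:\phi(d_q-d_p)\ge\kappa\}$, where $p<t<q$, are non-empty and directed downwards. So there is $\phi_t\in K$ such that
\begin{equation}\label{eJump}
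\phi_t(d_q-d_p)\ge\kappa\quad\text{for all rationals }p<t<q .
\end{equation}
Put $r_n(s):=2^{-n}\lfloor2^ns\rfloor$ and $\gamma_n(t):=\int_0^td_{r_n(s)}\,ds$. These maps are $Y_+$-convex, and their difference quotients lie between $d_0$ and $d_1$. For $m\ge n$ we have $0\le\gamma_m(t)-\gamma_n(t)\le2^{-n}(d_1-d_0)$. Hence $(\gamma_n)$ converges uniformly to a Lipschitz $Y_+$-convex map $\gamma$. Let $\alpha:=\sup_{p<t}\phi_t(d_p)$. The slopes of $\phi_t\circ\gamma$ are at most $\alpha$ to the left of $t$, and by \eqref{eJump} they are at least $\alpha+\kappa$ to the right of $t$. So there is no $K$-derivative at $t$.

\emph{Case 2: $Y_+$ is not normal.} We use a lacunary series of Weierstrass type. Let $N$ be the space of $|\cdot|$-continuous linear functionals. Its unit ball is $\conv(K\cup-K)$, so $N$ is the linear span of $K$. Define the seminorm
\[
\nu(y):=\sup\{\zeta(y):\zeta\in N,\ \|\zeta\|\le1\}.
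\]
By the bipolar theorem, $\{\nu\le1\}$ is the $|\cdot|$-closure of $B_Y$. This closure contains no $|\cdot|$-ball. Otherwise, since $(Y,\|\cdot\|)$ is complete, the successive approximation step of the open mapping theorem would make the two norms equivalent. Thus $\nu$ is not $|\cdot|$-continuous. Neither is its restriction to a $|\cdot|$-closed hyperplane through $0$, since such a hyperplane is complemented for $|\cdot|$.

Let $\delta>0$. Choose $w_1$ with $\nu(w_1)=1$ and $|w_1|<\delta$, and $\zeta_1\in N$ with $\|\zeta_1\|\le1$ and $\zeta_1(w_1)>1/2$. Then choose $w_2\in\ker\zeta_1$ and $\zeta_2$ with the same properties. For $w=w_1\cos s+w_2\sin s$ we have
\[
|\zeta_1(w)|\ge\tfrac12|\cos s|,\qquad|\zeta_2(w)|\ge\tfrac12|\sin s|-|\cos s| .
\]
According as $|\cos s|\ge0.3$ or not, the first or the second bound is at least $0.15$. Replacing $w_i$ by sufficiently $|\cdot|$-close vectors $u_i\in B_Y$, we obtain a curve $c(s)=u_1\cos s+u_2\sin s$ such that
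\[
\|c(s)\|\le2,\qquad|c(s)|\le2\delta,\qquad\max_{i=1,2}|\zeta_i(c(s))|\ge\tfrac18\qquad(s\in\R).
\]

Taking $\delta$ small enough at each step, we choose inductively such curves $c_n$, with functionals $\zeta_{n,1},\zeta_{n,2}$, so that
\[
200^{2n}|c_n(s)|\le1,\qquad200^n|\zeta_{m,i}(c_n(s))|\le1\qquad(m<n,\ i=1,2,\ s\in\R).
\]
The map $\omega(t):=\sum_{n\ge1}2^{-n}c_n(200^nt)$ is continuous. For $\zeta\in N$, the series of $\zeta\circ\omega$ can be differentiated twice term by term. For $\phi\in K$, the first two derivatives of $\phi\circ\omega$ are bounded by $1$. Hence $\gamma(t):=\omega(t)+\frac12t^2e$ is $Y_+$-convex and Lipschitz for $|\cdot|$. Since $c_n'(s)=c_n(s+\pi/2)$, for every $t$ and $m$ we have
\[
\max_{i=1,2}|(\zeta_{m,i}\circ\omega)'(t)|\ge\frac{100^m}8-2\sum_{n<m}100^n-1\ge100^m\Big(\frac18-\frac2{99}\Big)-1 .
\]
If $\gamma$ had a $K$-derivative $v$ at $t$, the left-hand side would be at most $\|v-te\|$ for all $m$, because $N$ is spanned by $K$. This is impossible.
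\end{proof}

\subsection{The Characterization}

The next result turns such a curve into the whole frontier of a program.

\begin{proposition}\label{PCorner}
Let $\gamma$ have the properties listed in Lemma \ref{LRough}. Then there is an everywhere pointed compact program, with two real variables and one scalar linear constraint, whose minimal points form an arc.
\end{proposition}

\begin{proof}
Let $\lambda$ be a Lipschitz constant of $\gamma$ for $|\cdot|$. Real convex functions have points of differentiability, so $\dim Y\ge2$ and $K$ has two distinct elements $\phi_+,\phi_-$. They are linearly independent. Choose $w\in Y$ with $\phi_+(w)>\lambda$ and $\phi_-(w)<-\lambda$, and apply Lemma \ref{LModel} to $f_0(t):=\gamma(t)+tw$ on $[0,1]$. The set $W(0)$ is compact. The function $\phi_+\circ f_0$ is strictly increasing and $\phi_-\circ f_0$ is strictly decreasing. Hence the points $f_0(t)$ are pairwise incomparable, and $\M=f_0([0,1])$ is an arc.

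It remains to show that $\pm v\in T(f_0(t))$ implies $v=0$. For such a $v$, we have $\phi(v)=0$ whenever $\phi\in K$ and $\phi\circ f_0$ attains its minimum at $t$.

For $\phi\in K$, let $D_+(\phi)$ be the right derivative of $\phi\circ f_0$ at $t$ (if $t<1$), and $D_-(\phi)$ the left derivative (if $t>0$). Let $D$ be either of these functions. It is affine on $K$, and $D(\phi_+)>0>D(\phi_-)$. If $D(\phi)=0$, then $t$ minimizes the convex function $\phi\circ f_0$, so $\phi(v)=0$. Given $\phi,\psi\in K$ with $D(\phi)>0>D(\psi)$, we apply this to the zero of $D$ on the segment $[\phi,\psi]$ and get $\phi(v)/D(\phi)=\psi(v)/D(\psi)$. Therefore there are constants $\alpha_\pm$ with
\[
\phi(v)=\alpha_\pm D_\pm(\phi)\qquad\text{for all }\phi\in K .
\]
If $t=0$, then $\phi_+(v)=0$, so $\alpha_+=0$ and $v=0$. If $t=1$, we argue in the same way with $\phi_-$. Finally, let $0<t<1$ and suppose $v\ne0$. Then $\alpha_\pm\ne0$ and $D_+=(\alpha_-/\alpha_+)D_-$. As $D_+\ge D_-$ and $D_-$ takes both signs, $\alpha_-=\alpha_+$. Thus $v/\alpha_+-w$ is a $K$-derivative of $\gamma$ at $t$, a contradiction.
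\end{proof}

\begin{theorem}\label{TCompact}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $Y$ contains no separated chain.
\item[(ii)] In every compact program, any two minimal points are joined by a continuous path in $\M$ which is differentiable outside a countable set.
\item[(iii)] In every compact program with at least two minimal points, the points $y\in\M$ such that $L_y(0)$ contains a line through the origin are dense in $\M$.
\item[(iv)] No compact program is everywhere pointed.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Take the path of Theorem \ref{TPath} and apply Lemma \ref{LDiff} on each interval $[t_k,t_{k+1}]$. Isomorphisms preserve differentiability.

(ii)$\Rightarrow$(iii). Let $U$ be a ball centred at $y_0\in\M$, and let $\gamma$ join $y_0$ to another minimal point as in (ii). There is $s>0$ with $\gamma([0,s])\subset U$ and $\gamma(s)\ne y_0$. A continuous path whose derivative exists and vanishes outside a countable set is constant. So $\gamma'(t)\ne0$ for some $t\in(0,s)$. Then $\pm\gamma'(t)\in T(\gamma(t))\subset L_{\gamma(t)}(0)$.

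(iii)$\Rightarrow$(iv) is clear, and (iv)$\Rightarrow$(i) follows from Lemma \ref{LRough} and Proposition \ref{PCorner}.
\end{proof}

In most classical spaces the chain condition reduces to the failure of normality.

\begin{corollary}\label{CNormal}
Suppose that $Y$ contains no isomorphic copy of $C[0,1]$, as is the case when $Y$ is reflexive. Then an everywhere pointed compact program exists if and only if $Y_+$ is not normal.
\end{corollary}

\begin{proof}
By Lemma \ref{LDiff} and Theorem \ref{TCompact}, we only have to exclude a separated chain $(d_q)$ when $Y_+$ is normal. Given such a chain, define for $u\in C[0,1]$
\[
Su:=\lim_n\sum_{i=0}^{2^n-1}u(i2^{-n})\big(d_{(i+1)2^{-n}}-d_{i2^{-n}}\big).
\]
The increments are positive. So, in the norm $|\cdot|$, the $n$-th sum differs from any later one by at most $|d_1-d_0|$ times the modulus of continuity of $u$ at $2^{-n}$. Hence the limit exists, and $|Su|\le\|u\|_\infty|d_1-d_0|$. By \eqref{eJump}, the positive measure $S^*\phi_t$ has an atom at $t$, for every $t\in(0,1)$. The members of a norm separable set of measures have only countably many atoms altogether. Thus $S^*(Y^*)$ is not separable, and Theorem \ref{TRos} gives a contradiction.
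\end{proof}

\begin{example}
The hypothesis on $Y$ cannot be omitted. The pointwise order of $C[0,1]$ is normal. The standard curve $\gamma(t)(s)=|t-s|$ is convex and Lipschitz, and evaluation at $t$ shows that it has no $K$-derivative at $t$. So Proposition \ref{PCorner} applies.
\end{example}

\section{Closed Programs}\label{SClosed}

In this last section we drop compactness and prove statements (ii) and (iv) of Theorem \ref{Main}. The fixed point argument is no longer available. It is replaced by the following result, which requires a supporting functional in the interior of the dual cone.

\begin{proposition}\label{PLine}
Consider a closed program with at least two minimal points. Let $y_0\in\M$ satisfy $T(y_0)^*\cap\Int Y_+^*\ne\emptyset$. Then every neighbourhood of $y_0$ contains a point $a\in\M$ such that $T(a)$ is not pointed.
\end{proposition}

\begin{proof}
Write $C=A+Y_+$ with $A$ closed and convex. Let $D:=\overline C$, and put $T(a):=\overline{\cone}(D-a)$ for all $a\in D$, which agrees with the previous notation. Consider
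\[
\mathcal F:=\{(a,\phi,v)\in D\times Y^*\times Y:\ \phi(a)=\textstyle\inf_D\phi,\ v\in T(a),\ \phi(v)=0\}.
\]
We shall use that a linear functional which attains its infimum over a cone has infimum $0$ there.

\emph{Step 1: there is $(y_0,\phi,v)\in\mathcal F$ with $\phi\in\Int Y_+^*$ and $v\ne0$.} Take $\psi_0\in T(y_0)^*\cap\Int Y_+^*$ and $y_1\in\M\setminus\{y_0\}$. Since $y_1-y_0\notin Y_+$, some $\psi_1\in Y_+^*$ has $\psi_1(y_1-y_0)<0$, and so $\psi_1\notin T(y_0)^*$. The half-open segment $[\psi_0,\psi_1)$ lies in $\Int Y_+^*$ and contains a boundary point $\psi$ of $T(y_0)^*$. The infimum of $\psi$ over the unit vectors of $T(y_0)$ is then $0$. Theorem \ref{TBR}, applied to $T(y_0)$ with small $\alpha$ and $\beta$, gives the triple.

\emph{Step 2: $\mathcal F\cap O_n$ is dense in $\mathcal F$ for every $n\ge1$, where $O_n$ is the open set}
\[
O_n:=\{(a,\phi,v):\ \exists t>0\text{ with }\dist(a+tv,D)<t/n\text{ and }\dist(a-tv,D)<t/n\}.
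\]
Fix $(a,\phi,v)\in\mathcal F$. Choose $w_k\to v$ and positive numbers $t_k\to0$ such that $b_k:=a+2t_kw_k\in D$. Since $\phi(w_k)\to0$, there are positive $\delta_k\to0$ with $\phi(w_k)\le\delta_k^2$. We apply Theorem \ref{TBR} to $D$ at the midpoint $a+t_kw_k$, with $\alpha=t_k\delta_k$ and $\beta=\delta_k$. It gives $a_k\in D$ and $\psi_k\to\phi$ with
\[
a_k=a+t_kv+o(t_k),\qquad\psi_k(a_k)=\textstyle\inf_D\psi_k .
\]
The vectors $w_k':=(b_k-a_k)/t_k$ belong to $T(a_k)$ and tend to $v$. Moreover $\psi_k\ge0$ on $T(a_k)$, and $\psi_k(w_k')\to0$. A second application of Theorem \ref{TBR}, now to $T(a_k)$ at $w_k'$, gives $v_k\to v$ and $\phi_k\to\phi$ such that $\phi_k$ attains its infimum over $T(a_k)$ at $v_k$. Hence the triples $(a_k,\phi_k,v_k)$ belong to $\mathcal F$ and converge to $(a,\phi,v)$. They lie in $O_n$ for large $k$, because
\[
a_k-t_kv_k=a+o(t_k),\qquad a_k+t_kv_k=b_k+o(t_k).
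\]

\emph{Step 3.} By Baire's theorem, $\overline{\mathcal F}\cap\bigcap_nO_n$ is dense in the complete metric space $\overline{\mathcal F}$. By Step 1, it contains a triple $(a,\phi,v)$ with $\phi\in\Int Y_+^*$, $v\ne0$, and $a$ as close to $y_0$ as we wish. Membership in $\overline{\mathcal F}$ gives $a\in D$ and $\phi(a)=\inf_D\phi$. Membership in every $O_n$ gives $\pm v\in T(a)$.

Finally, write $a=\lim(x_k+u_k)$ with $x_k\in A$ and $u_k\in Y_+$. Since $\phi(x_k)\ge\phi(a)$, we get $\phi(u_k)\to0$. As $\phi\in\Int Y_+^*$, this forces $u_k\to0$, so $a\in A$. The point $a$ is minimal because $\phi$ is strictly positive on $Y_+\setminus\{0\}$.
\end{proof}

\subsection{The Bounded Base Condition}

We can now bound the range of \cite[Theorem 5.1]{GM1}, with no further assumption on the space or on the cone.

\begin{theorem}\label{TCategory}
Consider a closed program with at least two minimal points. Let $\mathcal B$ be the set of $y\in\M$ such that $\Graph(L_y)$ has a bounded base. Then $\mathcal B$ is of first category in $\M$, and $\M\setminus\mathcal B$ is dense in $\M$.
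\end{theorem}

\begin{proof}
Let $V_n$ be the set of $y\in\M$ for which some $\phi\in Y^*$ satisfies $\|\phi\|\le n$ and
\[
\phi(c-y)\ge\|c-y\|\qquad\text{for all }c\in C .
\]
Then $\mathcal B\subset V:=\bigcup_nV_n$. Each $V_n$ is closed in $\M$, by weak$^*$ compactness of dual balls. For $y\in V$, the cone $T(y)$ is pointed and the functional $\phi$ belongs to $T(y)^*\cap\Int Y_+^*$. By Proposition \ref{PLine}, every point of $V$ is therefore a limit of points of $\M\setminus V$. So $\M\setminus V$ is dense in $\M$, and each $V_n$ is nowhere dense in $\M$.
\end{proof}

The next example shows that $\mathcal B$, although small inside $\M$, may be connected at every scale and even infinite-dimensional. In particular, ``of first category'' cannot be replaced by ``countable''.

\begin{example}
Let $(S,d)$ be a non-empty compact metric space. Then there is a compact program for which $\mathcal B$ contains an isometric copy of $S$.
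\end{example}

\begin{proof}
Let $Y=C(S)\times\R$ with the maximum norm, and $Y_+=\{(u,r):\|u\|_\infty\le r\}$. We use the Kuratowski embedding $k_a:=(d(a,\cdot),0)$. Apply Lemma \ref{LModel} to the identity map on $\overline{\conv}\{k_a:a\in S\}$. The functional $\phi_a(u,r):=u(a)+2r$ dominates the norm on $Y_+$, and $\phi_a(k_b-k_a)=d(a,b)=\|k_b-k_a\|$. Hence it dominates the norm on $T(k_a)$, and $k_a\in\mathcal B$.
\end{proof}

\subsection{The Pointedness Condition}

It remains to decide for which cones a closed program can be everywhere pointed.

\begin{theorem}\label{TClosed}
Consider the following statements.
\begin{itemize}
\item[(i)] There is an everywhere pointed closed program.
\item[(ii)] The norm boundary of $Y_+^*$ contains a convex set $F$ that separates the points of $Y$.
\end{itemize}
Then (i) implies (ii). If $Y$ is separable, (ii) implies (i), and the program can be chosen with one scalar linear constraint.
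\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Take $y_0\in\M$ and $F:=T(y_0)^*\subset Y_+^*$. This set separates points, because $T(y_0)$ is closed and pointed. By Proposition \ref{PLine}, it does not meet $\Int Y_+^*$.

(ii)$\Rightarrow$(i). If $Y_+$ is not normal, Lemmas \ref{LDiff} and \ref{LRough} and Proposition \ref{PCorner} give a compact example. So we assume that $Y_+$ is normal.

The open sets $\{\phi\ne0\}$, $\phi\in F$, cover $Y\setminus\{0\}$. By separability, some sequence $(\phi_j)$ in $F$ separates points. Condition (ii) fails when $\dim Y=1$, so we may suppose that $\phi_1$ and $\phi_2$ are linearly independent. Choose $w\in Y$ with $\phi_1(w)=-2$ and $\phi_2(w)=2$. The average of $\phi_1,\dots,\phi_{n+1}$ belongs to $F$, and hence not to $\Int Y_+^*$. Therefore there is $u_n\in Y_+$ with
\[
\|u_n\|=n,\qquad\phi_j(u_n)\le2^{-n}\quad(j\le n+1).
\]
Let $A$ be the closure of the convex set
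\[
\Big\{xw-\sum_nq_nu_n:\ -1\le x\le1,\ \ 0\le q_n\le1-|x|,\ \ q_n=0\text{ for all large }n\Big\},
\]
and apply Lemma \ref{LModel} to the identity map on $A$. We shall prove that $T(w)$ and $T(-w)$ are pointed, and that $\M=\{w,-w\}$.

Suppose that $\phi\in Y_+^*$ satisfies $\sum_n\phi(u_n)\le-\phi(w)$. Then $\phi(w)\le0$, and
\[
\phi\Big(xw-\sum_nq_nu_n\Big)\ge(x+1-|x|)\phi(w)\ge\phi(w).
\]
So $\phi\in T(w)^*$. Since $\sum_n\phi_1(u_n)\le1$ and $\sum_n\phi_j(u_n)<\infty$, this applies to $\phi_1$ and, for each $j$, to $\phi_1+\delta_j\phi_j$ with small $\delta_j>0$. These functionals separate points, so $T(w)$ is pointed. The same argument with $\phi_2$ applies to $T(-w)$. In particular $\pm w\in\M$.

Now let $y\in\M=\Min(A)$, and write $y=\lim_k\big(x^kw-\sum_nq_n^ku_n\big)$. Passing to a subsequence, we may assume that $x^k\to x$ and that $q_n^k\to q_n$ for every $n$. Since $Y_+$ is closed,
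\[
0\le q_nu_n\le xw-y\qquad\text{for all }n .
\]
By normality, the sequence $nq_n=\|q_nu_n\|$ is bounded. Suppose that $|x|<1$. Then $q_n+\delta<1-|x|$ for some $n$ and some $\delta>0$. For large $k$ we may add $\delta$ to $q_n^k$, so $y-\delta u_n\in A$. This contradicts the minimality of $y$. Hence $x=\pm1$, and $y\le xw$ gives $y=xw$.
\end{proof}

\begin{corollary}
Let $Y$ be separable and reflexive. An everywhere pointed closed program exists if and only if $Y_+$ has no bounded base. An everywhere pointed compact program exists if and only if $Y_+$ is not normal.
\end{corollary}

\begin{proof}
If $Y_+$ has no bounded base, then $Y_+^*$ coincides with its boundary, and we can take $F=Y_+^*$ in Theorem \ref{TClosed}. Suppose that $Y_+$ has a bounded base. By reflexivity, any convex subset $F$ of the boundary of $Y_+^*$ is separated from $\Int Y_+^*$ by some $u\in Y\setminus\{0\}$. This vector is nonnegative on $Y_+^*$ and nonpositive on $F\subset Y_+^*$. So every element of $F$ vanishes at $u$, and $F$ does not separate points. The second assertion is contained in Corollary \ref{CNormal}.
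\end{proof}

\end{document}
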